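\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NISQ}{\mathsf{NISQ}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\QNC}{\mathsf{QNC}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{The Oracle Separations for NISQ without Fault Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cotler, Huang, and Li introduced the class $\NISQ$ of problems solvable by a classical computer that controls a noisy quantum device. They proved that each inclusion in $\BPP\subseteq\NISQ\subseteq\BQP$ is strict relative to a classical oracle. We give a short proof of both separations from first principles. To separate $\NISQ$ from $\BPP$, we replace each input bit of Simon's function by a parity of several bits and repeat each output bit. Simon's usual circuit then prints every bit of its answer many times, and a majority vote removes the noise. This argument needs no threshold theorem, concatenated code, or distillation of fresh qubits. It tolerates adversarial local noise, and it improves the gap from super-polynomial to exponential. To separate $\BQP$ from $\NISQ$, we keep the original oracle and replace its analysis by a union bound.
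\end{abstract}

\tableofcontents

\section{Introduction}

The threshold theorem allows a noisy quantum computer to run an arbitrarily long computation, as long as it has a steady supply of fresh qubits~\cite{AB}. A device that prepares its qubits once, suffers depolarizing noise at every step, and measures only at the end has no such supply. Its state is nearly maximally mixed after logarithmically many steps~\cite{ABIN}. Can such a device still help a classical computer? Does the pair fall short of a noiseless quantum computer?

Chen, Cotler, Huang, and Li~\cite{CCHL} made these questions precise by defining the class $\NISQ$. Their main result answers both affirmatively relative to oracles, using two variants of Simon's problem~\cite{Simon}.

Their separation from $\BPP$ runs Simon's algorithm fault-tolerantly. It uses a recursively concatenated CSS code, the main lemmas behind the threshold theorem~\cite{AB}, and a procedure from~\cite{ABIN} that distills fresh qubits at a cost exponential in the depth. A further argument shows that the encoded oracle keeps errors sparse. The cost of distillation is the reason that the resulting gap is only super-polynomial. Their separation from $\BQP$ combines a trace-norm estimate for one query, a hybrid argument inside each circuit, and a second hybrid argument over a learning tree.

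\paragraph{A direct proof.}
We replace these ingredients by two observations.
\begin{enumerate}
\item \textbf{Parities in the input become repetitions in the output.} If a function sees a block of bits only through their parity, then each of its Fourier samples is constant on that block. A classical majority vote can therefore correct the noise. Bremner, Montanaro, and Shepherd used this duality to protect IQP circuits~\cite{BMS}; we apply it to Simon's oracle.
\item \textbf{Depolarizing noise is a random reset.} If an oracle responds only when $n$ designated qubits are all $0$, then resetting any one of them to $\ket 1$ turns the query into exactly the identity.
\end{enumerate}
The only result we quote in proving the separations is Hoeffding's inequality. The analysis of Simon's algorithm, its classical lower bound, and the diagonalization that produces the oracle are all included.

\section{Main Results}

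Section~\ref{sec:informal} recalls the model, and Section~\ref{sec:results} states the separations and explains their proofs. The proofs themselves are in the appendix.

\subsection{Definition of \texorpdfstring{$\NISQ$}{NISQ}}\label{sec:informal}

\begin{definition}[$\NISQ$, informal~\cite{CCHL}]
A language is in $\NISQ$ if a randomized polynomial-time machine can decide it by submitting circuits to a noisy device. The device starts from the all-zero state, runs the circuit, and measures every qubit. At the start and after every step, each qubit is depolarized with a constant probability $\lambda>0$.
\end{definition}

\noindent Relative to an oracle, the machine may make noiseless classical queries, and a step of a circuit may be a quantum query. Appendix~\ref{app:model} gives the formal definition.

\subsection{Exponential separations}\label{sec:results}

We prove the two separations of~\cite[Section 2.2]{CCHL}.

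\begin{theorem}\label{thm:one}
For some classical oracle $O_1$, we have $\BPP^{O_1}\subsetneq\NISQ^{O_1}$.
\end{theorem}

\begin{theorem}\label{thm:two}
For some classical oracle $O_2$, we have $\NISQ^{O_2}\subsetneq\BQP^{O_2}$.
\end{theorem}

\noindent Let $f$ be an instance of Simon's problem on $n$ bits. The oracle for Theorem~\ref{thm:one} takes an array with $n$ rows of $O(\log n)$ bits, applies $f$ to the row parities, and repeats each bit of the result along a row. The circuit consists of Hadamards, one query, and Hadamards. We show that there is a perfect Simon sample $z$ such that every input qubit in row $i$ that escapes the noise is measured as $z_i$. Taking the majority in each row recovers $z$.

The oracle for Theorem~\ref{thm:two}, taken from~\cite{CCHL}, evaluates $f$ only if $n$ extra input bits are all zero. Except with probability $(1-\lambda/2)^n$, the noise just before a query resets one of these bits to $1$. The quantum queries can therefore be deleted, and a classical algorithm remains.

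\paragraph{Strength of the results.}
The proofs retain the refinements that accompany these theorems in~\cite{CCHL}. The algorithm for Theorem~\ref{thm:one} tolerates adversarial local noise. In Theorem~\ref{thm:two}, the noisy algorithm needs $\exp(\Omega(\lambda n))$ queries, while noiseless constant-depth circuits need only $O(n)$.

We also obtain somewhat more. The gap in Theorem~\ref{thm:one} is $\mathrm{poly}(n)$ time against $\Omega(2^{n/2})$ classical queries, and all gates other than the query act on single qubits. The Outlook of~\cite{CCHL} asks both for an exponential gap and for a separation with spatially local gates. In addition, we may take $O_1=O_2$. The results of~\cite{CCHL} on search, the Bernstein--Vazirani problem, and shadow tomography are separate from these theorems, and we do not treat them.

\section{Related Work}

\paragraph{Oracle separations for noisy circuits.}
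The closest work is~\cite{CCHL}. From it we take the model, the oracle for Theorem~\ref{thm:two}, and the plan of replacing queries to that oracle by the identity. Our oracle for Theorem~\ref{thm:one} differs from theirs, although theirs also repeats the output bits. Their analysis of the Bernstein--Vazirani algorithm tracks only the uncorrupted qubits, as we do in Lemma~\ref{lem:clean}. Cotler, Gong, and Kannan~\cite{CGK} extend Theorem~\ref{thm:two} to fault-tolerant machines with noisy oracle access, using the hybrid arguments of~\cite{CCHL}. Our substitute is an instance of the ``identical until bad'' reasoning familiar from cryptography~\cite{BR}.

Chia, Hsieh, Hung, and Kuo~\cite{CHHK} give separations that use no error correction. At constant noise they separate noisy circuits from $\mathsf{NP}$ through the Deutsch--Jozsa problem, which is easy for $\BPP$. Their separation from $\mathsf{PH}$ has a noise rate that tends to zero. Neither gives Theorem~\ref{thm:one}.

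\paragraph{Classical codes in commuting circuits.}
Bremner, Montanaro, and Shepherd~\cite[Section 5]{BMS} encode the diagonal part of an IQP circuit with a classical linear code, so that bit flips in the output can be corrected after measurement. The encoding idea in our proof of Theorem~\ref{thm:one} is theirs. They note that it is unclear how to handle depolarizing noise between the diagonal gates. That difficulty is absent in relativized $\NISQ$, where the query is a single gate. What we add is this application, together with an analysis that allows arbitrary faults on both registers. We know of no earlier proof of Theorem~\ref{thm:one} along these lines.

\paragraph{Noise in unmodified oracles.}
Depolarizing noise is known to act on Fourier samples as independent bit flips; see for instance~\cite{CSS,CHHK}. For Simon's original oracle this leads to a form of learning parity with noise~\cite{MSS}. Shen and Choi~\cite{SC} retain a query advantage for that oracle at constant noise, using ideal gates and exponentially many queries.

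\section{Outlook}

In both separations, the effect of noise depends on how the oracle presents its input. The same function $f$ is easy for $\NISQ$ behind a layer of parities and hard behind an all-zero test. Whether $\NISQ$ can solve Simon's problem in its original form in polynomial time is not settled by these arguments. Like the proof in~\cite{CCHL}, ours also relies on the convention that noise acts before and after a query but not inside it. It would be interesting to find explicit, classically hard functions whose parity lifts can be implemented by noisy gates with only local errors.

\appendix

\section{The \texorpdfstring{$\NISQ$}{NISQ} Complexity Class}\label{app:model}

We use the model of~\cite{CCHL}. A classical oracle $O$ consists of one function on bit strings for each input length. A quantum query at a chosen length applies $U_O\ket{x,w}=\ket{x,w+O(x)}$. Throughout, sums and inner products of bit strings are over $\F$. The depolarizing channel on one qubit is
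\[
D_\lambda[\rho]=(1-\lambda)\rho+\lambda\,\mathrm{tr}(\rho)\,I/2 .
\]

\begin{definition}[Noisy circuit]
A \emph{$\lambda$-noisy circuit} starts in the all-zero state, applies a sequence of steps, and measures all qubits in the computational basis. A step is either a layer of gates on disjoint pairs of qubits or a quantum query. A \emph{noise layer}, which applies $D_\lambda$ to every qubit, acts at the start and after each step.
\end{definition}

\begin{definition}[Relativized $\NISQ$]
A \emph{$\NISQ_\lambda$ algorithm} is a probabilistic Turing machine that may query $O$ classically and may sample the outputs of $\lambda$-noisy circuits of its choice. A circuit costs time proportional to its width times its depth. The class $\NISQ^O$ contains the languages decided by such an algorithm in polynomial time, with error at most $1/3$, for some constant $\lambda>0$.
\end{definition}

\noindent We take $\lambda$ and the gate entries to be efficiently computable, as is implicit in the inclusion $\NISQ\subseteq\BQP$. There are then countably many algorithms. We have $\BPP^O\subseteq\NISQ^O\subseteq\BQP^O$, because the machine can ignore the device and a quantum computer can simulate it. The class $(\BPP^{\QNC^0})^O\subseteq\BQP^O$ is defined in the same way with noiseless circuits of constant depth.

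Our algorithm works under a more general kind of noise.

\begin{definition}[Adversarial noise]
In each noise layer, each qubit is \emph{faulty} independently with probability $\lambda$. An adversary, who knows the oracle and all fault locations, applies an arbitrary channel to the faulty qubits of that layer and to a private memory.
\end{definition}

\noindent Depolarizing noise is the case in which the adversary replaces each faulty qubit by $I/2$.

\section{Preliminaries}

We use Hoeffding's inequality~\cite{Hoeffding} in the following form. Among $m$ independent events, each of probability at most $1/2-\delta$, at least half occur with probability at most $e^{-2\delta^2m}$.

A \emph{Simon function with period $s\in\F^n$} is a map $f:\F^n\to\F^n$ such that
\[
f(u)=f(u')\iff u+u'\in\{0,s\}.
\]
\emph{Simon's problem} is to decide whether $s=0$, that is, whether $f$ is 1-to-1 or 2-to-1. We write $s^\perp=\{z:z\cdot s=0\}$. The next two lemmas are the standard classical parts of Simon's argument~\cite{Simon}.

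\begin{lemma}\label{lem:span}
Given $n+3$ independent uniform samples from $s^\perp$, one can decide whether $s=0$ in polynomial time with error at most $1/8$.
\end{lemma}

\begin{proof}
Answer ``$s=0$'' exactly when the samples span $\F^n$. If $s\ne0$, they never do. If $s=0$, each of the $2^n-1$ hyperplanes contains all of them with probability $2^{-n-3}$.
\end{proof}

Let $\pi$ be a uniformly random permutation of $\F^n$, and let $s$ be an independent uniformly random nonzero vector. Let $\mu_0$ be the distribution of $\pi$. Let $\mu_1$ be the distribution of $u\mapsto\pi(\min\{u,u+s\})$, with the minimum taken in lexicographic order. The \emph{advantage} of an algorithm is the absolute difference between its acceptance probabilities for $f\sim\mu_0$ and for $f\sim\mu_1$. An algorithm that solves Simon's problem with probability at least $1/2+\gamma$ on every instance has advantage at least $2\gamma$. A \emph{$q$-query} algorithm makes at most $q$ queries in total, whatever answers it receives.

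\begin{lemma}\label{lem:classical}
A randomized classical $q$-query algorithm with access to $f$ has advantage at most $q^2/2^n$, regardless of its running time.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and never repeats a query. A transcript with queries $u_1,\dots,u_k$ and distinct answers has probability $(2^n-k)!/(2^n)!$ under $\mu_0$. It has the same probability under $\mu_1$ conditioned on any $s$ that is not of the form $u_i+u_j$. All other transcripts have probability zero under $\mu_0$. Hence every transcript is at least $1-\varepsilon$ times as likely under $\mu_1$ as under $\mu_0$, where $\varepsilon=\binom q2/(2^n-1)\le q^2/2^n$. The total variation distance is therefore at most $\varepsilon$.
\end{proof}

\section{Exponential Oracle Separations}

We prove the two query separations and then combine them into one oracle.

\subsection{\texorpdfstring{$\NISQ$ vs.\ $\BPP$}{NISQ vs. BPP}}

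For an array $x\in\F^{n\times m}$, let $Px\in\F^n$ be the vector of its row parities. For $z\in\F^n$, let $Rz\in\F^{n\times m}$ be the array whose $i$th row consists of $m$ copies of $z_i$. These linear maps are transposes of each other:
\begin{equation}\label{eq:dual}
(Px)\cdot z=x\cdot(Rz).
\end{equation}
The \emph{parity lift} of a Simon function $f$ is
\[
F_f(x)=R\,f(Px).
\]

\begin{theorem}\label{thm:upper}
Let $n\ge13$, and let $m$ be the least odd integer with $m\ge24\ln n$. For every $\lambda\le1/16$, a $\NISQ_\lambda$ algorithm solves Simon's problem with error at most $1/3$, using $n+3$ queries to $F_f$ and $\mathrm{poly}(n)$ time. This holds even under adversarial noise. Every classical $q$-query algorithm with access to $F_f$ has advantage at most $q^2/2^n$.
\end{theorem}

The algorithm runs Simon's circuit on an input register and an output register, each an $n\times m$ array of qubits. It applies a Hadamard gate to every input qubit, queries $F_f$, applies the Hadamards again, and measures. Let $y\in\F^{n\times m}$ be the outcome on the input register. Call a qubit \emph{clean} if it is faulty in none of the four noise layers.

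\begin{lemma}[Clean qubits give an exact sample]\label{lem:clean}
Let $m\ge1$, and let $f$ have period $s$. Fix the fault locations, and suppose that every row of the output register contains a clean qubit. Then, restricted to the clean input qubits, $y$ has the same distribution as $Rz$ for a uniformly random $z\in s^\perp$.
\end{lemma}

\begin{proof}
We compare Fourier coefficients. Let $v\in\F^{n\times m}$ be supported on the clean input qubits, let $X^v$ be the operator $\ket{x,w}\mapsto\ket{x+v,w}$, and write $U=U_{F_f}=U^\dagger$. Let $\ket\psi$ be a purification of the state just before the query, including the adversary's memory. In $\ket\psi$, every clean input qubit is in the state $\ket+$ and every clean output qubit is in the state $\ket0$. In particular, $X^v\ket\psi=\ket\psi$.

After the query, the clean input qubits are measured in the Hadamard basis, and operations on other qubits cannot change the distribution of these outcomes. Therefore
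\[
\E\,(-1)^{v\cdot y}=\bra\psi UX^vU\ket\psi=\bra\psi W\ket\psi,\qquad\text{where } W=X^vUX^vU .
\]
On basis states,
\[
W\ket{x,w}=\ket{x,\;w+R\bigl(f(Px)+f(Px+Pv)\bigr)} .
\]
If $Pv\in\{0,s\}$, then $W$ is the identity. Otherwise, for every $x$, it flips at least one entire output row, and hence at least one clean output qubit. Since those qubits are all $\ket0$ in $\ket\psi$, the state $W\ket\psi$ is then orthogonal to $\ket\psi$. Using \eqref{eq:dual} in the last step, we get
\[
\E\,(-1)^{v\cdot y}=\mathbf 1\bigl[Pv\in\{0,s\}\bigr]=\E_{z\in s^\perp}(-1)^{(Pv)\cdot z}=\E_{z\in s^\perp}(-1)^{v\cdot Rz}.
\]
The two restricted distributions have the same Fourier coefficients, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the circuit $n+3$ times. In each run, take the majority of each row of $y$ to get a vector in $\F^n$. Apply Lemma~\ref{lem:span} to these vectors.

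Each qubit fails to be clean independently with probability at most $4\lambda\le1/4$. By Hoeffding's inequality, a given row lacks a clean majority with probability at most $e^{-m/8}\le n^{-3}$. So all $2n$ rows have clean majorities in all runs, except with probability $2n(n+3)/n^3\le1/5$.

Fix any fault locations with this property. By Lemma~\ref{lem:clean}, the vector of majorities in each run is uniform in $s^\perp$, even conditioned on the earlier runs. The total error is thus at most $1/5+1/8<1/3$.

A classical query to $F_f$ can be answered with one query to $f$, so the classical bound follows from Lemma~\ref{lem:classical}.
\end{proof}

\begin{remark}[Two extensions for depolarizing noise]
Neither extension is needed for Theorem~\ref{thm:one}; both follow~\cite{BMS}. View $D_\lambda$ as a random Pauli error. On the output register, errors before the query only change the initial basis state, so no error on that register affects $y$. On the input register, move all errors through the Hadamards toward the query. There an $X$ error acts on a state $\ket\pm$ or directly precedes a Hadamard-basis measurement, so it has no effect. A $Z$ error commutes with the query and flips one bit of $y$. Each layer therefore flips each bit of $y$ with probability $\lambda/2$. Thus $y=Rz+e$, where the bits of $e$ are independent and equal $1$ with probability $(1-(1-\lambda)^4)/2$.

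It follows that every $\lambda<1$ can be tolerated with $m=O((1-\lambda)^{-8}\log n)$. Alternatively, for small $\lambda$, let $R:\F^n\to\F^{O(n)}$ encode a linear code that is decodable in polynomial time from a constant fraction of errors~\cite{Justesen}, and let $P$ be its transpose. Without faults, the proof of Lemma~\ref{lem:clean} needs only \eqref{eq:dual} and the injectivity of $R$, so again $y=Rz+e$. The classical bound is then exponential in the input length of the oracle as well.
\end{remark}

\subsection{\texorpdfstring{$\NISQ$ vs.\ $\BQP$}{NISQ vs. BQP}}

Following~\cite{CCHL}, define the \emph{padded lift} of $f$ on pairs $u,t\in\F^n$ by
\[
G_f(u,t)=\begin{cases}f(u)&\text{if }t=0^n,\\ 0^n&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:lower}
With access to $G_f$, Simon's problem can be solved in polynomial time with error at most $1/8$ by running $n+3$ noiseless one-query circuits of depth three. For every $\lambda\in[0,1]$, a $q$-query $\NISQ_\lambda$ algorithm with access to $G_f$ has advantage at most
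\[
2q(1-\lambda/2)^n+q^2/2^n ,
\]
even if it also has access to an arbitrary oracle that does not depend on $f$. In particular, constant advantage requires $q=\Omega(2^{\lambda n/2})$.
\end{theorem}

\begin{proof}
A noiseless circuit can leave $t=0^n$ and so query $f$ itself. The first claim then follows from Lemma~\ref{lem:span} and from Lemma~\ref{lem:clean} with $m=1$ and no faults.

For the lower bound, realize $D_\lambda$ as a random choice that is independent of the state. With probability $1-\lambda$ do nothing, with probability $\lambda/2$ reset the qubit to $\ket0$, and with probability $\lambda/2$ reset it to $\ket1$. Call a quantum query to $G_f$ \emph{blocked} if the noise layer just before it resets some qubit of $t$ to $\ket1$. A blocked query leaves the state unchanged. Whatever happened earlier, a query is unblocked with probability exactly $(1-\lambda/2)^n$.

Given the algorithm $A$, let $A'$ be the same algorithm with the device applying the identity in place of each quantum query to $G_f$. Run $A$ and $A'$ with the same coins and the same resets. If they submit the same circuit and all its queries to $G_f$ are blocked, the two output states are equal, so we can give both the same measurement outcome. The runs then agree unless some query is unblocked. By a union bound, for every $f$, the acceptance probabilities of $A$ and $A'$ differ by at most $q(1-\lambda/2)^n$.

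No gate executed for $A'$ involves $f$, so a classical algorithm with unlimited time can sample the outputs of its circuits without querying $f$. By Lemma~\ref{lem:classical}, $A'$ has advantage at most $q^2/2^n$, which gives the stated bound for $A$. The last claim follows because $(1-\lambda/2)^n$ and $2^{-n/2}$ are both at most $2^{-\lambda n/2}$.
\end{proof}

\subsection{From query bounds to an oracle}

The last step is a standard diagonalization.

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
Given Simon functions $f_n$ on $n$ bits for all $n\ge13$, define an oracle $O$ as follows. For odd $n$, it equals $F_{f_n}$ on inputs of length $nm$, with $m$ as in Theorem~\ref{thm:upper}. For even $n$, it equals $G_{f_n}$ on inputs of length $2n$. At all other lengths it returns $0$. There is no conflict, since the lengths $nm$ are odd and strictly increasing. Let $L_{\mathrm{odd}}$ and $L_{\mathrm{even}}$ consist of the strings $1^n$, with $n\ge13$ of the indicated parity, for which $f_n$ is 2-to-1. For every choice of the $f_n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
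\[
L_{\mathrm{odd}}\in\NISQ^O,\qquad L_{\mathrm{even}}\in(\BPP^{\QNC^0})^O\subseteq\BQP^O .
\]

List all classical randomized oracle algorithms and all $\NISQ_\lambda$ algorithms with $\lambda>0$, each with a polynomial clock. Start with every $f_n$ equal to the identity, and treat the algorithms in turn. For the current algorithm, let the polynomial $q(n)$ bound the number and the length of its queries on input $1^n$. Choose $n$ odd if the algorithm is classical and even otherwise. Take $n$ so large that $f_n$ is not yet frozen and the advantage bound of Theorem~\ref{thm:upper} or~\ref{thm:lower}, respectively, is below $1/3$ for $q=q(n)$.

With all other functions held at their current values, there is then a choice of $f_n$ for which the algorithm is correct on $1^n$ with probability less than $2/3$. Make this choice, and freeze every $f_j$ with $j\le\max\{n,q(n)\}$. The algorithm cannot query any unfrozen function on input $1^n$, so later stages do not affect its failure.

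The resulting oracle satisfies $L_{\mathrm{odd}}\notin\BPP^O$ and $L_{\mathrm{even}}\notin\NISQ^O$. Hence
\[
\BPP^O\subsetneq\NISQ^O\subsetneq\BQP^O. \qedhere
\]
\end{proof}

\end{document}
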